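# Subsystem Tests for Uniform Detectability of Linear Time Varying Systems beyond Exponential Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time varying system with an exponential dichotomy is uniformly detectable exactly when its unstable subsystem is uniformly completely observable. This paper asks which systems with bounded continuous coefficients admit such a test, with one invariant subspace serving for all outputs. These subspaces are characterized geometrically. A test is then shown to exist for all small bounded continuous perturbations of a system if and only if the system has an *intermittent dichotomy*. This property is strictly weaker than an exponential dichotomy, but equivalent to it for almost periodic systems. Finally, every almost periodic system of order at most two admits a test, whereas some quasi-periodic systems of each higher order do not.

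## I. Introduction

Whether an observer exists depends on both the dynamics and the sensors. It is convenient to separate the two, by computing one subsystem from the dynamics and checking every candidate sensor on it. Tranninger, Seeber, Steinberger and Horn [1, Theorem 6] achieved this for systems with an exponential dichotomy. They showed that uniform exponential detectability is equivalent to uniform complete observability of the unstable block of a triangular form.

In [2], the dichotomy spectrum is used to select a block whose observability is sufficient for detectability. Related results based on Lyapunov exponents appear in [3], [4]. For certain cascades with constant hidden dynamics, [5] reduces uniform observability to conditions on eigenspaces. All these works obtain the subspace from a spectral decomposition. The converse question does not seem to have been asked: what does the validity of such a test imply about the system?

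This paper answers that question in three parts.

- A subspace gives an exact test if and only if long solution segments decay uniformly precisely when they keep a positive angle to it. No spectral gap is needed, and the discarded block need not be uniformly exponentially stable.
- The interior, in the supremum norm, of the set of systems with a test is determined. For almost periodic systems, this gives a converse of [1, Theorem 6].
- For almost periodic systems, a test always exists in orders one and two, but not in any higher order.

Several tools are borrowed. Lemma 8 is a continuous time version of the Gramian criterion of Anderson and Moore [6], and the use of long solution segments is close to the limiting systems of Artstein [7]. The robustness theorem is analogous to Palmer's description of structurally stable systems [8]. Its proof adapts Mañé's argument for uniform domination [9] and Millionshchikov's method of rotations [10].

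Section II states the problem, and Section III introduces the required notions. Section IV presents the main results, followed by their proofs. Section V concludes.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm, and $\bar x=x/\|x\|$. The length of an interval $I$ is $|I|$. Distances between coefficient matrices are taken in the supremum norm.

## II. Problem Statement

Consider
$$\dot x=A(t)x,\qquad y=C(t)x,\qquad x\in\mathbb R^n,\quad t\in J=[0,\infty),\tag{1}$$
with $A$ and $C$ bounded and continuous. Let $\Phi(t,s)$ be the transition matrix and $a$ a bound for $\|A(t)\|$. The pair $(A,C)$ is called *detectable* if $\dot e=(A-LC)e$ is uniformly exponentially stable for some bounded, piecewise continuous gain $L$.

For a subspace $V\subseteq\mathbb R^n$, put $V(t)=\Phi(t,0)V$. A solution is *in $V$* if $x(t)\in V(t)$. The pair is *uniformly completely observable on $V$* if there are $\sigma,\beta>0$ such that
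$$\int_s^{s+\sigma}\|Cx\|^2\,dt\ge\beta\|x(s)\|^2$$
for all $s\in J$ and all solutions in $V$. If the continuous QR decomposition starts from a frame whose leading columns span $V$, this is uniform complete observability of the leading pair $(B_{11},C_1)$ of [1].

**Definition 1 (test subspace).** A subspace $V$ is a *test subspace* of $A$ if, for every bounded continuous $C$, the pair $(A,C)$ is detectable exactly when it is uniformly completely observable on $V$.

By [1], the unstable subspace of an exponential dichotomy is a test subspace. The goal is to find all test subspaces, and all systems for which their existence survives perturbations.

## III. Runs and Intermittent Dichotomy

### A. Runs

**Definition 2 (run).** A *run* is a sequence of nonzero solutions $x_j$ considered on intervals $I_j=[s_j,t_j]$, where $s_j\to\infty$ and $|I_j|\to\infty$. A *subrun* is a run obtained by passing to a subsequence and to subintervals. A run

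- is *decaying* if there are $K,\mu>0$ with $\|x_j(t)\|\le Ke^{-\mu(t-s)}\|x_j(s)\|$ for all $j$ and all $s\le t$ in $I_j$;
- is *critical* if $\liminf_j|I_j|^{-1}\ln\big(\|x_j(t_j)\|/\|x_j(s_j)\|\big)\ge0$;
- is *silent* for $C$ if $\int_{I_j}\|C\bar x_j\|^2dt\to0$;
- *avoids* $V$ if $\liminf_j\min_{t\in I_j}\operatorname{dist}(\bar x_j(t),V(t))>0$.

Any sequence of segments with $|I_j|\to\infty$ becomes a run when initial pieces of length $|I_j|^{1/2}$ are deleted. This preserves criticality and silence. Every run has a *spaced* subsequence, meaning that the gaps $s_{j+1}-t_j$ are at least $3$ and tend to infinity.

**Lemma 3 (elementary properties of runs).**

1. A run is decaying if and only if it has no critical subrun. Likewise, a nonzero solution decays uniformly exponentially on $J$ if and only if no run formed from it is critical.
2. A run that does not avoid $V$ has a subrun $(x_j)$ for which there is a run $(v_j)$ in $V$, on the same intervals, with
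$$\|x_j-v_j\|\le\epsilon_j\|x_j\|,\qquad \epsilon_j|I_j|\to0.$$
If one of $(x_j)$ and $(v_j)$ is decaying, or silent, so is the other.

*Proof.* 1) Uniform decay excludes criticality. If the decay estimate fails for $K=i$ and $\mu=1/i$, $i=1,2,\dots$, the offending subintervals have lengths tending to infinity, because $A$ is bounded. They yield a critical subrun.

2) Along a subsequence, there are $\tau_j\in I_j$ with $\delta_j=\operatorname{dist}(\bar x_j(\tau_j),V(\tau_j))\to0$. Let $v_j(\tau_j)$ be the orthogonal projection of $x_j(\tau_j)$ onto $V(\tau_j)$. Then
$$\|x_j(t)-v_j(t)\|\le\delta_je^{2a|t-\tau_j|}\|x_j(t)\|.$$
Restrict to subintervals containing $\tau_j$ whose lengths grow sufficiently slowly. ∎

### B. Dichotomies

Projections $\Pi(t)$ are *invariant* if $\Pi(t)\Phi(t,s)=\Phi(t,s)\Pi(s)$. For a scalar function $\rho$, write $e_\rho(t,s)=\exp\int_s^t\rho$.

**Definition 4 (intermittent dichotomy).** The system has an *intermittent dichotomy* if there are invariant projections $\Pi(t)$, constants $K\ge1$ and $\alpha>0$, and a bounded piecewise continuous function $\rho$ such that $\dot z=\rho(t)z$ has no decaying run and, for $t\ge s\ge0$,
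$$\begin{aligned}\|\Phi(t,s)\Pi(s)\|&\le Ke^{-\alpha(t-s)}\min\{1,e_\rho(t,s)\},\\ \|\Phi(s,t)(I-\Pi(t))\|&\le Ke^{-\alpha(t-s)}/e_\rho(t,s).\end{aligned}\tag{2}$$

The case $\rho=0$ is an exponential dichotomy. In general, solutions in $\ker\Pi(0)$ may contract over long periods, provided that these periods are regularly interrupted by long stretches of growth.

Three known facts about bounded systems on a half-line are used.

- **Roughness** [15, Lecture 4]. An exponential dichotomy with constants $K,\alpha$ persists under perturbations of size $\delta\le\delta(K,\alpha)$. The new invariant projections can be chosen within $c(K,\alpha)\delta$ of the old ones.
- **Triangular systems** [17]. A triangular system has an exponential dichotomy if each scalar diagonal equation has one. The rank of $\Pi$ is the number of stable diagonal equations.
- **Integral separation** [11], [8], [16, Ch. 5]. A system is *integrally separated* if it has a basis of solutions $x_1,\dots,x_n$ and constants $d,\nu>0$ with
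$$\frac{\|x_i(t)\|}{\|x_i(s)\|}\ge de^{\nu(t-s)}\frac{\|x_{i+1}(t)\|}{\|x_{i+1}(s)\|},\qquad t\ge s,\quad i<n.\tag{3}$$
Such systems are dense among the bounded continuous ones. For each of them, $[\bar x_1,\dots,\bar x_n]$ has a bounded inverse.

## IV. Existence of Test Subspaces

### A. Main Results

**Theorem 5 (characterization of test subspaces).** *A subspace $V$ is a test subspace of $A$ if and only if*

*(a) no run in $V$ is decaying, and*

*(b) every run that avoids $V$ is decaying.*

*Equivalently, the decaying runs are exactly those that avoid $V$. If (a) or (b) fails, the test is wrong for some scalar output.*

For $V=\mathbb R^n$, the theorem says that detectability and uniform complete observability agree for all outputs exactly when there is no decaying run. This is the full range of validity of the equivalence proved for anti-stable systems in [1, Proposition 9].

**Theorem 6 (robust existence).** *Let $A$ be bounded and continuous. All bounded continuous systems sufficiently close to $A$ have a test subspace if and only if $A$ has an intermittent dichotomy. In that case, $\ker\Pi(0)$ is a test subspace of $A$.*

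No relation between the test subspaces of the nearby systems is assumed, not even equality of their dimensions.

**Theorem 7 (almost periodic systems).**

1. *A Bohr almost periodic system has an intermittent dichotomy if and only if it has an exponential dichotomy.*
2. *Every Bohr almost periodic system of order $n\le2$ has a test subspace.*
3. *For every $n\ge3$, some continuous quasi-periodic $A$ has no test subspace. For this $A$, there are not even matrix functions $F(t,c)$ and $G(t,c)$, of any fixed size, with the following property: for every bounded continuous row $C$, the pair $\big(F(t,C(t)),G(t,C(t))\big)$ is bounded and continuous, and it is uniformly completely observable exactly when $(A,C)$ is detectable.*

Two examples illustrate the scope of these results.

*A test without a stable complement.* Consider $\ddot q=\Gamma(t)q$, where $\Gamma=\Gamma^{\mathsf T}\succeq0$ is bounded and continuous, of any size. Then $V=\{(q,\dot q):\dot q=0\}$ is a test subspace.

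Indeed, $V(t)$ is the graph of the solution of $\dot Z=\Gamma-Z^2$, $Z(0)=0$, which is bounded and positive semidefinite. With $w=\dot q-Zq$,
$$\dot q=Zq+w,\qquad \dot w=-Zw,\qquad \tfrac{d}{dt}\,q^{\mathsf T}w=\|w\|^2 .$$
In $V$, the norm $\|q\|$ is nondecreasing, which gives (a). On a run avoiding $V$, eventually $\|q\|\le c\|w\|$. Since $\|w\|$ is nonincreasing,
$$(t-s)\|w(t)\|^2\le\int_s^t\|w\|^2\le2c\|w(s)\|^2.$$
Thus $\|w\|$ halves within time $8c$, which gives (b). If $\Gamma$ vanishes on arbitrarily long intervals, there is no exponential dichotomy, and the discarded block $\dot w=-Zw$ is not uniformly exponentially stable.

*A robust test without an exponential dichotomy.* Let $n=1$ and
$$A(t)=1-2\min\{1,\operatorname{dist}(t,E)\},\qquad E=\bigcup_{j,l\ge1}[\,l10^j,\;l10^j+j\,].$$
Every interval of length $2\cdot10^j$ contains one of length $j$ on which $A=1$. Hence Definition 4 holds with $\Pi=0$ and $\rho=A-\frac12$, and the system is not uniformly stable. However, $A=-1$ outside a set of upper density at most $\sum_j(j+2)10^{-j}<\frac12$, so all solutions tend to zero. There is therefore no exponential dichotomy.

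### B. Runs and Outputs

**Lemma 8 (silent runs).** The pair $(A,C)$ is uniformly completely observable on $V$ if and only if no run in $V$ is silent. It is detectable if and only if no critical run is silent.

*Proof.* Observability on $V$ gives $\int_s^{s+\sigma}\|C\bar x\|^2\ge\beta e^{-2a\sigma}$, which excludes silent runs in $V$. Its failure for $\sigma=j$ and $\beta=e^{-2aj}/j$ produces one.

Suppose that $L$ is stabilizing, with error transition matrix $\Phi_e$. The matrix $X(t)=\int_t^\infty\Phi_e^{\mathsf T}(\tau,t)\Phi_e(\tau,t)\,d\tau$ is bounded and uniformly positive definite. Writing (1) as $\dot x=(A-LC)x+LCx$ gives
$$\tfrac d{dt}\ln(x^{\mathsf T}Xx)\le-c_1+c_2\|C\bar x\|$$
with $c_1,c_2>0$. Integration shows that a silent run is not critical.

Conversely, suppose that no critical run is silent. Then there are $T,\beta>0$ such that
$$\|x(s+T)\|\ge\tfrac12\|x(s)\|\ \Longrightarrow\ \int_s^{s+T}\|Cx\|^2\ge\beta\|x(s)\|^2,$$
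since otherwise the choices $T=j$, $\beta=e^{-2aj}/j$ would produce such a run. Let $M(t,s)$ be the observability Gramian and $g=4e^{2aT}/\beta$. It follows that
$$4\Phi^{\mathsf T}(s+T,s)\Phi(s+T,s)\preceq I+gM(s+T,s).$$
On each interval $[s,s+T)$ with $s=0,T,2T,\dots$, put
$$L(t)=g\,\Phi(t,s)\big(I+gM(t,s)\big)^{-1}\Phi^{\mathsf T}(t,s)C^{\mathsf T}(t).$$
This gain is bounded, and differentiation gives $\Phi_e(t,s)=\Phi(t,s)(I+gM(t,s))^{-1}$. Hence $\|\Phi_e(s+T,s)\|\le\frac12$. ∎

The next lemma provides a sensor that misses a prescribed run and essentially nothing else.

**Lemma 9 (blind output).** Let $(x_j)$ be a spaced run. Put
$$\theta(t)=(\cos t^2,\cos2t^2,\dots,\cos nt^2)^{\mathsf T},\qquad \chi_j(t)=\max\{0,1-\operatorname{dist}(t,I_j)\},$$
and define the scalar output
$$C=\theta^{\mathsf T}D,\qquad D=I-\sum_j\chi_j\bar x_j\bar x_j^{\mathsf T}.\tag{4}$$
Then $(x_j)$ is silent, and $(A,C)$ is detectable if and only if $(x_j)$ is decaying. If $(x_j)$ avoids $V$, then $(A,C)$ is uniformly completely observable on $V$. Moreover, $(A,\theta^{\mathsf T})$ is detectable.

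*Proof.* Clearly $Cx_j=0$ on $I_j$. The entries of $\theta\theta^{\mathsf T}-\frac12I$ are linear combinations of functions $\cos lt^2$ with $l\ge1$. Integration by parts therefore gives
$$\int_t^{t+1}(\theta^{\mathsf T}f)^2=\frac12\int_t^{t+1}\|f\|^2+O(1/t),$$
uniformly over functions $f$ with a given bound and Lipschitz constant.

Let $(z_i)$ be any silent run, and apply this to $f=D\bar z_i$. These functions are uniformly Lipschitz, so $D\bar z_i\to0$ uniformly on the intervals of $(z_i)$. For $D=I$ this is impossible, which proves the last claim by Lemma 8.

For (4), one has $\|D\bar z_i\|\ge1-\sum_j\chi_j$. Thus, for large $i$, the interval of $z_i$, shortened by one at both ends, lies in a single $I_j$. There $\operatorname{dist}(\bar z_i,\operatorname{span}x_j)=\|D\bar z_i\|\to0$. Hence $(z_i)$ cannot lie in a subspace that $(x_j)$ avoids.

Furthermore, $\frac d{dt}\ln\|x\|=\bar x^{\mathsf T}A\bar x$, so the average growth rates of $z_i$ and $x_j$ on these intervals differ by $o(1)$. A silent critical run therefore exists exactly when $(x_j)$ has a critical subrun. Lemmas 3 and 8 complete the proof. ∎

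### C. Proof of Theorem 5

By Lemma 3, condition (a) is equivalent to the statement that every decaying run avoids $V$. Hence the two formulations agree.

Assume (a) and (b). A silent run in $V$ is not decaying, so it has a critical subrun, which is again silent. Conversely, a silent critical run does not avoid $V$, so Lemma 3 yields a silent run in $V$. By Lemma 8, $V$ is a test subspace.

If (a) fails, apply Lemma 9 to a spaced decaying run in $V$. The resulting pair is detectable, but not uniformly completely observable on $V$. If (b) fails, there is a spaced critical run that avoids $V$. Lemma 9 then gives a pair that is uniformly completely observable on $V$, but not detectable. ∎

### D. Proof of Theorem 6

The following lemma locates the test subspaces of systems that are modified only occasionally.

**Lemma 10 (integrally separated systems).** Let $B$ satisfy (3) and have a test subspace of dimension $k$. Put
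$$U(t)=\operatorname{span}(x_1(t),\dots,x_k(t)),\qquad S(t)=\operatorname{span}(x_{k+1}(t),\dots,x_n(t)).$$
Then $B$ is uniformly exponentially stable on $S$.

Suppose further that a bounded continuous $B'$ equals $B$ on the intervals of some run, and that $V$ is a test subspace of $B'$, propagated by $B'$. Then $\dim V=k$, and the distance between $V(\tau)$ and $U(\tau)$ tends to zero along a sequence of times $\tau\to\infty$ in those intervals.

*Proof.* On the given intervals, each $x_i$ forms a run of $B'$.

Suppose that this run is decaying. By (3) and the uniform independence of the $\bar x_l$, so is every run in $\operatorname{span}(x_i,\dots,x_n)$ on these intervals. If $\dim V\ge i$, this span meets $V(t)$ nontrivially, contrary to (a). Thus $\dim V<i$.

Suppose instead that it is not decaying. By Theorem 5 and Lemma 3, it has a subrun on which $\operatorname{dist}(\bar x_i,V(t))\to0$ uniformly. This subrun does not avoid $V$, so it is not decaying. By (3), neither is the run formed by $x_{i-1}$ on the same intervals. Repeating the argument gives intervals on which all of $\bar x_1,\dots,\bar x_i$ approach $V(t)$. Thus $\dim V\ge i$.

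For $B'=B$, these alternatives show that $x_i$ has no decaying run if $i\le k$, and only decaying runs if $i>k$. This proves stability on $S$. For general $B'$, apply them with $i=k$ and $i=k+1$, whenever these indices exist. ∎

**Sufficiency.** Assume (2), and let $V=\ker\Pi(0)$. A decaying run in $V$ would give a decaying run of $\dot z=\rho z$, so (a) holds. On a run avoiding $V$, the norms $\|x\|$ and $\|\Pi x\|$ are eventually comparable, so (b) holds. Hence $V$ is a test subspace.

It remains to show that (2) persists. The system $A-\rho I$ has an exponential dichotomy. For small $\Delta$, so does $A+\Delta-\rho I$, with projections $\Pi'$ satisfying $\|\Pi'-\Pi\|\le\frac12$. Let $x$ be a solution of $A+\Delta$ in the range of $\Pi'$, and put $p=\Pi x$. Then
$$\|x\|\le2\|p\|,\qquad \dot p=Ap+\Pi\Delta x.$$
By (2) and Gronwall's inequality, $p$ and $x$ decay uniformly exponentially if $\Delta$ is small. Thus $A+\Delta$ has an intermittent dichotomy with the same $\rho$.

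**Necessity.** Suppose that all systems within distance $2\varepsilon$ of $A$ have test subspaces, and let $a$ bound all of them. Take an integrally separated $B$ within distance $\varepsilon$ of $A$. Let $k,U,S$ be as in Lemma 10, and let $\Pi(t)$ project onto $S(t)$ along $U(t)$. In this proof, $\Phi$ denotes the transition matrix of $B$.

A constant is called *universal* if it depends only on $a$ and $\varepsilon$. The aim is to derive universal estimates for $B$, which can then be transferred to $A$. Assume $0<k<n$; the remaining cases are treated at the end.

For $\|E\|\le\frac12$, consider the perturbation
$$\Delta(t)=\pm\varphi(t)\,\Phi(t,\tau)\log(I+E)\,\Phi(\tau,t).\tag{5}$$
Here $\varphi$ is continuous, $0\le\varphi\le2$, $\int\varphi=1$, and $\varphi$ is supported in $[\tau-1,\tau]$ or in $[\tau,\tau+1]$. This *kick* inserts the factor $(I+E)^{\pm1}$ at time $\tau$ into the transition matrix across its support. It satisfies $\|\Delta\|\le4e^{2a}\|E\|$, and it commutes with $\Pi(t)$ if $E$ commutes with $\Pi(\tau)$.

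Put $\delta_0=\min\{\frac12,\frac14\varepsilon e^{-2a}\}$. With $E=wu^{\mathsf T}$, a kick of size at most $\varepsilon$ moves a unit vector $u$ to $u+w$ whenever $\|w\|\le\delta_0$.

*Step 1: There are no late connections of bounded length.* A *connection* on $[s,s+\ell]$ is a continuous perturbation of size at most $\varepsilon$, supported there, that takes a nonzero vector of $U(s)$ into $S(s+\ell)$.

Fix $\ell$, and suppose that connections exist at arbitrarily late times. Select times $s_j$ with $s_{j+1}-s_j\to\infty$ and disjoint supports, and add all the corresponding connections to $B$. The resulting system has a test subspace $V$.

Apply Lemma 10 to the gaps. Along a subsequence, $V$ approaches $U$ at some time in the gap preceding $s_j$. By (3), it then approaches $U$ at $s_j$ as well. Since $\ell$ is fixed, $V(s_j+\ell)$ contains unit vectors whose distance to $S(s_j+\ell)$ tends to zero. The following gaps therefore carry a decaying run in $S$ that does not avoid $V$. This contradicts Theorem 5.

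*Step 2: The splitting is separated with universal constants.* By Step 1, for large $t$ every unit vector of $U(t)$ has distance greater than $\delta_0$ from $S(t)$. Hence
$$\|\Pi(t)\|\le\kappa,\qquad\|I-\Pi(t)\|\le\kappa,\qquad \kappa=2/\delta_0.\tag{6}$$
Choose a universal $H\ge1$ with $2\delta_0^{-1}e^{-\varepsilon H/(2\kappa)}\le\delta_0/2$. Then, for large $t$ and all unit vectors $x\in S(t)$ and $u\in U(t)$,
$$\|\Phi(t+H,t)x\|\le\tfrac12\|\Phi(t+H,t)u\|.\tag{7}$$

To see this, suppose that (7) fails. Kick $u$ to $u+\delta_0x$ on $[t-1,t]$. On $[t,t+H]$, add $(\varepsilon/\kappa)\chi\Pi$, where $0\le\chi\le1$ is continuous, vanishes at the endpoints, and has integral $H/2$. This multiplies the $S$-component by $e^{\varepsilon H/(2\kappa)}$.

At time $t+H$, the norm of the $U$-component is then at most $\delta_0/2$ times that of the $S$-component. A second kick moves the vector into $S$. This is a connection of length $H+2$, which Step 1 excludes for large $t$.

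Fix $t_0$, depending on $B$, such that (6) and (7) hold for $t\ge t_0$.

*Step 3: The growth rates have a universal margin.* Choose a universal $\eta\in(0,\varepsilon/2]$ such that perturbations of size at most $\eta$ preserve (7) with $\frac34$ in place of $\frac12$. Then choose universal $\delta,\gamma>0$ and a universal multiple $T$ of $H$ with
$$\kappa\delta\le\tfrac12,\qquad4e^{2a}\kappa\delta\le\eta,\qquad \gamma=\min\Big\{\frac\varepsilon4,\frac{\ln2}{2H}\Big\},\qquad \delta e^{\gamma T}\ge1.$$

Put $t_i=t_0+iT$ and $\Phi_i=\Phi(t_{i+1},t_i)$. Let $p_i$ be the largest stretching factor of $\Phi_i$ on $S(t_i)$, and $m_i$ the smallest one on $U(t_i)$. On the block $[t_i,t_{i+1})$, define
$$\rho_S=T^{-1}\ln p_i+\gamma,\qquad \rho_U=T^{-1}\ln m_i-\gamma .$$
By (7), $\rho_S\le\rho_U$. The claim of this step is that $\dot z=\rho_Sz$ is uniformly exponentially stable and that $\dot z=\rho_Uz$ has no decaying run.

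Consider first any continuous system $B'=B+\Delta+bI$, where $\Delta$ commutes with $\Pi$, $\|\Delta\|\le\eta$, $|b|\le2\gamma$, and $B'=B$ on the intervals of some run. It leaves $U$ and $S$ invariant, and it has a test subspace $V$. By Lemma 10, $V(t)$ is complementary to $S(t)$. The perturbed form of (7) then shows that $V(t)$ approaches $U(t)$ as $t\to\infty$. By Theorem 5,
$$\text{every run of }B'\text{ in }S\text{ is decaying, and no run of }B'\text{ in }U\text{ is.}\tag{8}$$

Suppose that $\dot z=\rho_Sz$ is not uniformly exponentially stable. It then has a spaced critical run whose intervals are unions of blocks. On each of these intervals, construct a solution in $S$ block by block. Let $u$ be its direction at $t_i$, and let $e\in S(t_i)$ be a unit vector with $\|\Phi_ie\|=p_i$. For one of the two signs,
$$\|\Phi_i(u\pm\delta e)\|\ge\delta p_i .$$
Apply the kick with $E=\pm\delta eu^{\mathsf T}\Pi(t_i)$ at the start of the block. Also set $b=2\gamma$ on the intervals, cutting it off continuously within distance one of them. The solution grows on each block by at least $\delta p_ie^{2\gamma T}\ge p_ie^{\gamma T}$. This gives a critical run of $B'$ in $S$, contrary to (8).

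Suppose that $\dot z=\rho_Uz$ has a decaying run, again taken spaced and made of blocks. Carry out the same construction in $U$, backwards in time. Now $u$ is the direction at $t_{i+1}$, and $e\in U(t_{i+1})$ is a unit vector with $\|\Phi_i^{-1}e\|=1/m_i$. Insert $(I+E)^{-1}$ at the end of the block, with $E=\pm\delta eu^{\mathsf T}(I-\Pi(t_{i+1}))$, and take $b=-2\gamma$. For a suitable sign, the forward growth over the block is at most $\delta^{-1}m_ie^{-2\gamma T}\le m_ie^{-\gamma T}$. This gives a decaying run of $B'$ in $U$, again contrary to (8).

*Step 4: Transfer to $A$.* By (6) and the definitions of the rates, $B-\frac12(\rho_S+\rho_U)I$ has an exponential dichotomy on $[t_0,\infty)$, with projections $\Pi$ and universal constants.

Suppose that the distance from $B$ to $A$ is below a suitable universal threshold. Roughness then gives invariant projections $\Pi'$ of $A$, so close to $\Pi$ that the corresponding stretching factors of $A$ satisfy
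$$p_i'\le e^{\gamma T/2}p_i,\qquad m_i'\ge e^{-\gamma T/2}m_i.$$
The threshold does not depend on $B$, so such a $B$ exists by density.

Recall that $\rho_S\le\rho_U$ and that $e_{\rho_S}(t,s)$ is bounded for $t\ge s$. Hence $A$ satisfies (2) on $[t_0,\infty)$ with $\rho=\rho_U$ and $\alpha=\gamma/2$. Propagating $\Pi'$ backwards, setting $\rho=0$ on $[0,t_0)$ and enlarging $K$ extends (2) to $J$.

If $k=0$ or $k=n$, Steps 1 and 2 are vacuous and only one rate occurs in Step 3. Step 4 then needs only continuity of the block transition matrices in the coefficients. For $k=0$, take $\rho=0$. ∎

### E. Proof of Theorem 7

**Part 1.** Assume (2), with $V=\ker\Pi(0)$ of dimension $k$. The case $k=0$ is immediate. Otherwise, let $m(t,s)$ be the smallest stretching factor of $\Phi(t,s)$ on $V(s)$, attained at a vector $v$. Let $\sigma_k$ denote the $k$-th largest singular value. The minimax principle, applied to $V(s)$ and to $\operatorname{span}v+\operatorname{im}\Pi(s)$, gives
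$$K^{-1}e^{\alpha(t-s)}e_\rho(t,s)\le m(t,s)\le\sigma_k(\Phi(t,s))\le2K^2m(t,s).$$

For fixed $T$, the function $f(s)=\ln\sigma_k(\Phi(s+T,s))$ is almost periodic, so it has a uniform mean. Averaging over a critical run of $\dot z=\rho z$ shows that this mean is at least $\alpha T-\ln K$. Choose $T$ with $\alpha T>1+\ln(2K^3)$. Then $g(s)=\ln m(s+T,s)$ satisfies $\int_s^tg\ge t-s-c$ for all $t\ge s$.

The function $m$ is supermultiplicative. Cutting $[s,t]$ into blocks of length $T$ and averaging over their offset gives
$$\ln m(t,s)\ge\frac1T\int_s^tg-c'\ge\frac{t-s}T-c''.$$
Thus the system has an exponential dichotomy. The converse is the case $\rho=0$.

The other two parts use the hull $\Omega$ of an almost periodic $2\times2$ system. Its translation flow $\omega\mapsto\omega\cdot t$ is minimal and uniquely ergodic. Let $\lambda_1\ge\lambda_2$ be the Lyapunov exponents of its invariant measure. Normalized solutions define a flow on $\Omega\times\mathbb S^1$. The *rate* of an invariant probability measure of this flow is the integral of $u^{\mathsf T}A(\omega)u$. By the Oseledets theorem, every ergodic measure has rate $\lambda_1$ or $\lambda_2$. The following fact is classical in substance; see [14].

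**Lemma 11 (planar systems).** Let $\lambda_1>\lambda_2$. Suppose that all ergodic measures on a nonempty compact invariant set $N\subseteq\Omega\times\mathbb S^1$ have the same rate. Then, for all $\omega$ and all $\gamma\in(\lambda_2,\lambda_1)$, the system $A(\omega\cdot t)-\gamma I$ has an exponential dichotomy on $J$ with projections of rank one.

*Proof.* Time averages of $u^{\mathsf T}Au$ converge uniformly on $N$ to the common rate. By minimality, $N$ projects onto $\Omega$. Triangularize the system along a solution from $N$. The trace has uniform mean $\lambda_1+\lambda_2$, so the diagonal entries have uniform means $\lambda_1$ and $\lambda_2$ in some order. The result on triangular systems applies. ∎

**Part 2.** If no run is decaying, take $V=\mathbb R^n$. If all runs are decaying, take $V=\{0\}$. For $n=1$, the existence of a uniform mean leaves no other case.

For $n=2$, suppose that there are both a decaying run and a critical run. Time averages along the critical run yield an invariant measure of nonnegative rate, so $\lambda_1\ge0$.

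Let $K,\mu$ be the constants of the decaying run. Let $N$ consist of the points whose solutions satisfy this decay estimate on all of $\mathbb R$. This set is compact and invariant. It is nonempty, as is seen by taking limits at the midpoints of the run. All rates on $N$ are negative, so all its ergodic measures have rate $\lambda_2<0$.

Lemma 11 applies. The stable line is the same for all $\gamma\in(\lambda_2,\lambda_1)$, and on a half-line any complement $V$ can serve as the unstable line [15, Lecture 2]. Letting $\gamma$ approach $\lambda_1\ge0$ proves (a). Choosing $\gamma<0$ shows uniform exponential decay on the stable line, which gives (b) as in the proof of Theorem 6.

**Part 3.** The examples of Millionshchikov [12] and Vinograd [13] provide a continuous quasi-periodic planar system $\dot u=A_0(\omega\cdot t)u$ with zero trace, Lyapunov exponents $\pm\lambda$, $\lambda>0$, and no exponential dichotomy. Its hull $\Omega$ is a torus without periodic orbits.

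Let $N\subseteq\Omega\times\mathbb S^1$ be a minimal set. By Lemma 11, it carries ergodic measures of both rates. Fix a point of $N$ that is generic for a measure of rate $\lambda$, with base point $\omega$ and solution $u$. Put $\gamma=\lambda/2$ and $r(t)=e^{\gamma t}\|u(t)\|$.

By minimality, this orbit returns arbitrarily close to generic points of both measures. Hence, for every $R$, the function $r$ rises by a factor $R$ on some interval and falls by a factor $R$ on a later one. Taking a maximum in between gives times $s<\tau<t$ with
$$r(s)\le r(\tau)/R,\qquad r(t)\le r(\tau)/R.\tag{9}$$

For $h\in C(\Omega,\mathbb R^2)$, consider the quasi-periodic system
$$\dot w=-\gamma w+h(\omega\cdot t)^{\mathsf T}u,\qquad \dot u=A_0(\omega\cdot t)u.\tag{10}$$

*Choice of $h$.* Let $\mathcal H_K$ be the set of $h$ for which, with the fixed $u$, some solution $w$ satisfies $|w|\le K\|u\|$ on $J$. These sets are closed, convex and symmetric. If they covered $C(\Omega,\mathbb R^2)$, Baire's theorem and scaling would give one $\mathcal H_K$ containing the unit ball.

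Take $s,\tau,t$ as in (9), with $R$ so large that $t-s\ge1$. By Tietze's theorem, some $h$ in the unit ball equals $\bar u$ along the orbit segment $\omega\cdot[s,t]$. Then
$$c\,r(\tau)\le\int_s^tr=e^{\gamma t}w(t)-e^{\gamma s}w(s)\le\frac{2K}R\,r(\tau),$$
where $c=\exp(-\gamma-\sup\|A_0\|)$. This is false for large $R$. Fix, therefore, an $h$ outside all $\mathcal H_K$. Let $A$ be the matrix of (10), and let $x=(w,u)$ be a solution with the fixed $u$.

*Runs of $x$.* Since $\|u(t)\|\to\infty$, the intervals $[j,j^2]$ give a critical run of $x$. Nevertheless, every run of $x$ has a decaying subrun.

To see this, suppose that a run of $x$ avoids the invariant $w$-axis. Then $|w|\le K\|u\|$ on arbitrarily long intervals. Passing to a limit gives a point of $N$ that admits a solution with this bound on $\mathbb R$. Such points form a closed invariant subset of $N$, which must be all of $N$. Thus $h\in\mathcal H_K$, a contradiction. Solutions on the $w$-axis decay at rate $\gamma$, so Lemma 3 provides the decaying subrun.

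For $n>3$, append decoupled stable states and pad $x$ with zeros. Both properties of $x$ are preserved.

*Nonexistence of $F$ and $G$.* Suppose that these functions exist. Let $C_1$ be the output (4) for a spaced critical run of $x$, with intervals $I_j$. Then $(A,C_1)$ is not detectable, so the auxiliary pair belonging to $C_1$ has a silent run. The lengths of the $I_j$ and of their gaps tend to infinity. After passing to a subrun, the silent run therefore lies either where $C_1=\theta^{\mathsf T}$ or inside the $I_j$.

In the first case, put $C_2=\theta^{\mathsf T}$. In the second, pass to a further spaced subrun on whose intervals $x$ is decaying, and let $C_2$ be the output (4) for this run of $x$.

In both cases, $(A,C_2)$ is detectable by Lemma 9. However, $C_2=C_1$ on the intervals of the silent subrun, so the auxiliary pair belonging to $C_2$ is not uniformly completely observable. This is a contradiction.

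Finally, a test subspace would provide such functions, namely $F=B_{11}(t)$ and $G=c\,Q_1(t)$, where $Q_1$ consists of the leading columns of the QR frame. Hence $A$ has none. ∎

## V. Conclusion and Outlook

For bounded continuous systems, one invariant subsystem decides detectability for all outputs exactly when the decaying runs are those that avoid it. The existence of such a test is robust exactly under an intermittent dichotomy. For almost periodic plants, the dichotomy hypothesis of [1] is thus necessary if all small bounded continuous perturbations must be tolerated. Without that requirement, it can be dropped in orders one and two, but not in general.

The necessity proofs use arbitrary bounded continuous outputs and perturbations. It remains open which quasi-periodic systems of higher order admit a test when the outputs must share the frequencies of the plant. It is also open whether the example in Theorem 7 can be made analytic.

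## References

[1] M. Tranninger, R. Seeber, M. Steinberger, and M. Horn, "Uniform detectability of linear time varying systems with exponential dichotomy," arXiv:2004.10533, 2020.

[2] M. Tranninger, R. Seeber, M. Steinberger, M. Horn, and C. Pötzsche, "Detectability conditions and state estimation for linear time-varying and nonlinear systems," arXiv:2106.13461, 2021.

[3] J. Frank and S. Zhuk, "A detectability criterion and data assimilation for non-linear differential equations," arXiv:1711.05039, 2017.

[4] M. Bocquet, K. S. Gurumoorthy, A. Apte, A. Carrassi, C. Grudzien, and C. K. R. T. Jones, "Degenerate Kalman filter error covariances and their convergence onto the unstable subspace," *SIAM/ASA J. Uncertain. Quantif.*, vol. 5, 2017.

[5] S. Berkane, "Uniform observability criteria for linear time-varying systems," arXiv:2610.34581, 2026.

[6] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, 1981.

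[7] Z. Artstein, "Uniform controllability via the limiting systems," *Appl. Math. Optim.*, vol. 9, 1982.

[8] K. J. Palmer, "The structurally stable linear systems on the half-line are those with exponential dichotomies," *J. Differential Equations*, vol. 33, 1979.

[9] R. Mañé, "An ergodic closing lemma," *Ann. of Math.*, vol. 116, 1982.

[10] V. M. Millionshchikov, "A proof of the attainability of the central exponents of linear systems," *Sibirsk. Mat. Zh.*, vol. 10, 1969.

[11] V. M. Millionshchikov, "Systems with integral separation are everywhere dense in the set of all linear systems of differential equations," *Differ. Uravn.*, vol. 5, 1969.

[12] V. M. Millionshchikov, "A proof of the existence of irregular systems of linear differential equations with quasi-periodic coefficients," *Differ. Uravn.*, vol. 5, 1969.

[13] R. E. Vinograd, "On a problem of N. P. Erugin," *Differ. Uravn.*, vol. 11, 1975.

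[14] R. A. Johnson, "Ergodic theory and linear differential equations," *J. Differential Equations*, vol. 28, 1978.

[15] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

[16] L. Ya. Adrianova, *Introduction to Linear Systems of Differential Equations*. American Mathematical Society, 1995.

[17] F. Battelli and K. J. Palmer, "Criteria for exponential dichotomy for triangular systems," *J. Math. Anal. Appl.*, vol. 428, 2015.
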